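# A Short Proof that Approximate Loading of Three-Node Networks is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feedforward networks with varying input dimension, two hidden neurons and one output neuron, trained to classify as many examples correctly as possible. DasGupta and Hammer proved that it is NP-hard to achieve relative error below $1/2244$ for sigmoidal hidden neurons, assuming $\epsilon$-separation and bounded output weights, and below $1/2380$ for semilinear hidden neurons. We give a short proof of both theorems. It uses a training set which is symmetric about the origin, and it needs no classification of decision boundaries. The proof applies to every relative error below $1/88$, even on training sets which can be loaded without error. It also shows that $\epsilon$-separation and the weight bound may be dropped.

## 1 Introduction

Training a neural network means choosing its weights to fit a list of labeled examples. The *loading problem* asks for weights which fit every example. In applications it is usually enough to fit nearly as many examples as the architecture allows, and one would like to know whether this weaker goal is easier. The basic test case is the network with two hidden neurons and one output neuron.

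Blum and Rivest [3] proved that exact loading of this network is NP-complete for threshold neurons, and they asked about sigmoids. Megiddo [8] had treated the related problem of separating points by two hyperplanes. DasGupta, Siegelmann and Sontag [5] proved hardness for the semilinear activation. For the standard sigmoid, Šíma [9] and Hammer [6] proved hardness under additional conditions on the output neuron. Bartlett and Ben-David [1] showed that threshold networks are hard to load even approximately. The work closest to ours is that of DasGupta and Hammer [4], who obtained hardness of approximation for the sigmoid [4, Theorem 9] and for the semilinear function [4, Theorem 12]. These are the two theorems we reprove.

The proof for the sigmoid in [4] parameterizes the decision boundary, studies its normal field, and sorts its shapes into four cases. Fifteen special examples then exclude three of the cases. Excluding the S-shaped boundary takes a series of metric estimates, which rely on the separation $\epsilon$ and the weight bound. The semilinear function requires a second set of special examples and a second case analysis.

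We exclude no shapes. Instead, whenever a point $x$ is in the training set, we include $-x$ with the same label. Up to a positive factor, the output activation of a sigmoidal network is
$$c_0+c_1u+c_2v+c_3uv,$$
where $u$ and $v$ are hyperbolic tangents of linear forms in $x$. Averaging over $x$ and $-x$ leaves only $c_0+c_3uv$, and one application of Jensen's inequality handles this expression.

The other ingredients have precedents. Encoding set splitting by the origin, unit vectors and incidence vectors is due to Blum and Rivest [3]. Charging violated constraints to misclassified examples follows [1, 4], and reading the partition from the signs of one neuron's weights follows [4]. To our recollection, opposite unit vectors already occur in Megiddo's reduction [8]. Making sigmoids rational by a substitution is a standard device in the study of VC dimension (see, e.g., [2]). Our contribution is the observation that symmetric examples remove the need to analyze the boundary.

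The only result we import is Håstad's theorem on set splitting [7]. It takes the place of the inapproximability of MAX-CUT imported in [4]. Everything concerning networks is proved below.

Section 2 fixes the notation. Section 3.1 gives the reduction for any activation function with a certain property, and Section 3.2 verifies this property for the sigmoid and the semilinear function. Section 3.3 removes repeated examples. Section 4 lists open questions.

## 2 The Model and Notation

An $(n,2,1)$-net with hidden activation function $\sigma$ has the output activation
$$F(x)=\alpha\,\sigma(a\cdot x+a_0)+\beta\,\sigma(b\cdot x+b_0)+\gamma,\qquad x\in\mathbb R^n, \tag{1}$$
where $a,b\in\mathbb R^n$ and $a_0,b_0,\alpha,\beta,\gamma\in\mathbb R$. We are interested in
$$\operatorname{sgd}(y)=\frac1{1+e^{-y}}\qquad\text{and}\qquad \operatorname{lin}(y)=\min\{1,\max\{0,y\}\}.$$
There are two conventions for the output neuron.

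- **Threshold output $H$.** The net outputs $1$ if $F(x)\ge0$ and $0$ otherwise. The weights are unrestricted.
- **Separated output $H_\epsilon$.** Numbers $0\le\epsilon<1/2$ and $B\ge2$ are given, and the weights must satisfy $|\alpha|,|\beta|<B$. The net outputs $1$ if $F(x)>\epsilon$ and $0$ if $F(x)<-\epsilon$. Any other value counts as an error.

An example classified correctly under $H_\epsilon$ is also classified correctly under $H$.

An instance of the loading problem consists of $n$ and a list $P$ of examples $(x;y)\in\mathbb Q^n\times\{0,1\}$, with repetitions allowed. The *success ratio* $m_L$ of a choice of weights is the fraction of $P$ which it classifies correctly. Its *relative error* is $(\mathrm{opt}-m_L)/\mathrm{opt}$, where $\mathrm{opt}$ is the largest attainable success ratio. We call $P$ *loadable* if $\mathrm{opt}=1$. As in [4], approximating the loading problem means producing weights with a prescribed bound on the relative error. We will only need to read the signs of these weights.

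We write $e_i$ for the $i$th unit vector and $e_S=\sum_{i\in S}e_i$.

## 3 Hardness of Approximating the Success Ratio

### 3.1 A General Reduction

**Definition 1** *An instance of E4-set splitting is a list $S_1,\dots,S_m$ of four-element subsets of $\{1,\dots,n\}$. A coloring $\chi\in\{-1,1\}^n$ splits a set if it is not constant on that set.*

**Theorem 2 (Håstad [7])** *For every fixed $0<\delta<1/8$, it is NP-hard to distinguish instances of E4-set splitting in which some coloring splits all $m$ sets from instances in which every coloring splits at most $(7/8+\delta)m$ sets.*

The reduction rests on the following property of the activation function.

**Definition 3** *A function $\sigma$ has the **mean property** if the following holds for every $F$ of the form (1) and all points $x_1,\dots,x_4$ with mean $z$. If*
$$F(0)<0\qquad\text{and}\qquad F(x_i)\ge0,\quad F(-x_i)\ge0,\quad a\cdot x_i\ge0\quad\text{for all } i, \tag{2}$$
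*then $F(z)\ge0$ or $F(-z)\ge0$.*

**Theorem 4** *Let $\sigma$ have the mean property and tend to $0$ at $-\infty$ and to $1$ at $+\infty$. Fix $0<\rho<1/88$. Under either output convention, it is NP-hard to approximate the loading problem for $(n,2,1)$-nets with hidden activation $\sigma$ with relative error smaller than $\rho$, even on loadable training sets.*

**Proof:** Given an instance of E4-set splitting, let $P$ contain, for each of its $m$ sets $S$, the *block* of eleven examples
$$(0;0),\qquad (\pm4e_i;1)\ \text{ for } i\in S,\qquad (\pm e_S;0).$$

**(i) If some coloring $\chi$ splits all sets, then $P$ is loadable.** We have $|\chi\cdot x|=4$ on the positive examples and $|\chi\cdot x|\le2$ on the negative ones. Hence, as $K\to\infty$,
$$F(x)=\sigma\big(K(\chi\cdot x-3)\big)+\sigma\big(K(-\chi\cdot x-3)\big)-\tfrac12 \tag{3}$$
tends to $1/2$ on the positive examples and to $-1/2$ on the negative ones. Both output weights equal $1$, so for large $K$ this net loads $P$ under either convention.

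**(ii) A net with $k$ errors yields a coloring with at most $k$ unsplit sets.** Put $\chi_i=1$ if $a_i\ge0$ and $\chi_i=-1$ otherwise, for $1\le i\le n$. Suppose that $S$ is unsplit and that its whole block is classified correctly. Then the four points $4\chi_ie_i$, $i\in S$, satisfy (2), and their mean is $e_S$ or $-e_S$. By the mean property, $F(e_S)\ge0$ or $F(-e_S)\ge0$. But both points are labeled $0$, a contradiction. So the block of every unsplit set contains an error.

Now let $\delta=1/8-11\rho>0$. If all sets can be split, then $\mathrm{opt}=1$ by (i), so a solution with relative error below $\rho$ makes fewer than $11\rho m$ errors. By (ii), its coloring splits more than $(7/8+\delta)m$ sets. Counting the sets split by this coloring therefore distinguishes the two cases of Theorem 2. □

### 3.2 Application to the Two Activation Functions

#### 3.2.1 The sigmoidal net

**Theorem 5** *Fix $0<\rho<1/88$. It is NP-hard to approximate the loading problem for sigmoidal $(n,2,1)$-nets with relative error smaller than $\rho$, even on loadable training sets. This holds for the output $H_\epsilon$ with any $0\le\epsilon<1/2$ and $B\ge2$, and also for the output $H$ with unrestricted weights.*

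**Proof:** By Theorem 4 it suffices to verify the mean property. Assume (2), and put
$$u(x)=\tanh(a\cdot x/2),\qquad v(x)=\tanh(b\cdot x/2).$$
Since $e^{-a\cdot x}=(1-u)/(1+u)$, we have
$$\operatorname{sgd}(a\cdot x+a_0)=\frac{1+u}{(1+u)+e^{-a_0}(1-u)},$$
and likewise for the second neuron. Both denominators are positive. Multiplying $F$ by their product gives a function with the same sign as $F$, of the form
$$G=c_0+c_1u+c_2v+c_3uv$$
with constants $c_j$. Here $c_0=G(0)<0$. Since $u$ and $v$ are odd,
$$G(x)+G(-x)=2\big(c_0+c_3u(x)v(x)\big). \tag{4}$$

By (2) and (4),
$$c_3u(x_i)v(x_i)\ge -c_0>0\qquad\text{for all } i.$$
Let $\eta=\pm1$ be the sign of $c_3$. As $a\cdot x_i\ge0$, this inequality puts every $x_i$ in the convex set $\{x: a\cdot x>0,\ \eta\, b\cdot x>0\}$. On this set
$$\ln(c_3uv)=\ln|c_3|+\ln\tanh(a\cdot x/2)+\ln\tanh(\eta\, b\cdot x/2)$$
is concave, because $(\ln\tanh y)'=2/\sinh(2y)$ decreases for $y>0$. Jensen's inequality gives $c_3u(z)v(z)\ge-c_0$. By (4), $G(z)+G(-z)\ge0$. Hence $F(z)\ge0$ or $F(-z)\ge0$. □

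Taking the output $H_\epsilon$ and $\rho=1/2244$ gives [4, Theorem 9]. As in [4, Corollary 11], the result extends to functions close to the sigmoid.

**Corollary 6** *Let $0\le\epsilon<1/3$ and $B\ge2$, and suppose that $|\sigma(y)-\operatorname{sgd}(y)|\le\epsilon/(2B)$ for all $y$. Then the conclusion of Theorem 5 for the output $H_\epsilon$ holds with $\sigma$ in place of $\operatorname{sgd}$.*

**Proof:** We check (i) and (ii) in the proof of Theorem 4. Replacing $\operatorname{sgd}$ by $\sigma$ changes (3) by at most $\epsilon/2$. Since $1/2-\epsilon/2>\epsilon$, statement (i) holds. In any net with $|\alpha|,|\beta|<B$, replacing $\sigma$ by $\operatorname{sgd}$ changes $F$ by at most $\epsilon$. An example which was correct under $H_\epsilon$ thus remains correct under $H$, and (ii) follows from the sigmoidal case. □

#### 3.2.2 The semilinear net

The same training set gives the following theorem, which contains [4, Theorem 12].

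**Theorem 7** *Fix $0<\rho<1/88$. Under either output convention, it is NP-hard to approximate the loading problem for semilinear $(n,2,1)$-nets with relative error smaller than $\rho$, even on loadable training sets.*

**Proof:** Again we assume (2) and verify the mean property. Put $c=-F(0)>0$, $s(x)=\alpha\,a\cdot x$ and $t(x)=\beta\,b\cdot x$. Then
$$F(x)=\varphi(s(x))+\psi(t(x))-c,$$
where $\varphi(y)=\alpha\big(\operatorname{lin}(y/\alpha+a_0)-\operatorname{lin}(a_0)\big)$, or $\varphi=0$ if $\alpha=0$, and $\psi$ is defined likewise. Each of $\varphi,\psi$ is continuous, vanishes at $0$, has slope $1$ on one (possibly empty) interval, and is constant on either side of it.

Since $F(x_i)\ge0$, one of $s(x_i),t(x_i)$ is positive. Since $F(-x_i)\ge0$, the other is negative. As $a\cdot x_i\ge0$, all $s(x_i)$ have the same sign. Negating all the $x_i$ does not affect the desired conclusion, so we may assume that the eight numbers
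$$s_i=s(x_i),\qquad t_i=-t(x_i)$$
are positive. The condition on $a\cdot x_i$ is not needed from here on. Exchanging the two neurons while negating all points exchanges $s_i$ and $t_i$. After renumbering, we may therefore assume that $s_1$ is the least of the eight numbers.

From $F(-x_1)\ge0$ and $F(x_1)\ge0$ we obtain
$$\psi(t_1)\ge c-\varphi(-s_1)>0,\qquad \psi(-t_1)\ge c-\varphi(s_1)>-s_1\ge-t_1.$$
By the first inequality, the interval on which $\psi$ has slope $1$ reaches to the right of $0$. By the second, it does not cover $[-t_1,0]$. Hence it lies to the right of $-t_1$, so $\psi(-t_1)$ is the minimum of $\psi$. Since $s(z)\ge s_1$, we conclude that
$$F(z)\ge\varphi(s_1)+\psi(-t_1)-c=F(x_1)\ge0.\qquad\square$$

### 3.3 Avoiding Repeated Examples

Different blocks share some points. In [4, Corollary 14], repetitions are removed by perturbing the examples, at the price of a smaller constant. Here one extra coordinate is enough.

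**Corollary 8** *Theorems 5 and 7 and Corollary 6 hold, with the same constants, for training sets whose points are pairwise distinct.*

**Proof:** Append the coordinate $j$ to every point in the block of $S_j$. All points are now distinct. For (i), give the new input the weight $0$ in both hidden neurons. For (ii), the new input is constant on each block, so there it only shifts the thresholds $a_0$ and $b_0$. The mean property holds for all thresholds, and the coloring does not depend on them. The argument therefore applies to each block as before. □

## 4 Conclusion and open questions

A symmetric block of eleven examples proves that approximate loading of three-node networks is NP-hard, for both the sigmoid and the semilinear function. Theorem 5 needs neither separation nor a weight bound, so it also establishes NP-hardness in the case of two hidden neurons in the second open question of [4]. We have not treated the results of [4] on threshold networks. Our argument leaves the following questions.

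1. Is there an equally short proof for three or more sigmoidal hidden neurons? Symmetrization still removes the terms of odd degree, but several products remain.

2. What is the largest relative error for which Theorems 5 and 7 hold? We have not tried to optimize the constant $1/88$.

3. Which other activation functions have the mean property?
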